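# MINIMAX SUBSPACE AGGREGATION FOR FEDERATED LORA WITH HIDDEN LEFT FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The global variant of PERSIA selects a shared LoRA right factor from Gram-whitened messages, which hide how the clients' left factors are oriented. We determine what hiding these orientations costs. The benchmark is the worst error of the dense average-then-SVD oracle over all updates consistent with the messages. On square layers with $N$ clients, PERSIA's worst-case ratio to this benchmark is exactly $N$. A randomized rule that uses the same messages and the same rank has ratio $1$. The best deterministic rank-$r$ rule has ratio exactly

$$\kappa_r=1+\frac{r(r+1)}{\pi}\left(\frac{\Gamma(\frac{r+1}{2})}{\Gamma(\frac{r+2}{2})}\right)^{2}\sim\frac{2r}{\pi}.$$

On layers with output width $d\gg r$ and arbitrary input width, the best randomized ratio is $1+\Theta(r/d)$. This last bound follows from a Grothendieck-type inequality for singular-value tails.

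## 1 INTRODUCTION

In federated fine-tuning with LoRA (Hu et al., 2022), client $i$ learns a rank-$r$ update $\Delta W_i=B_iA_i$. One-sided protocols share the right factor and keep $B_i$ on the client (Guo et al., 2025). PERSIA (Anonymous, 2027) uses the message $Z_i=(B_i^\top B_i)^{1/2}A_i$ and broadcasts the top $r$ right singular vectors of the stacked messages. This choice minimizes the clients' mean reconstruction error.

The same subspace is also used to build a global model. There the target is

$$\overline W=\frac1N\sum_{i=1}^N\Delta W_i=\frac1N\sum_{i=1}^N O_iZ_i, \tag{1}$$

where the *left frame* $O_i$ is the orthonormal polar factor of $B_i$. The messages say nothing about these frames.

**Challenges.** The frames decide whether the discarded parts of the updates cancel or reinforce each other. Anonymous (2027, Appendix E) shows that the global error is measured in the metric $K_O=(O_i^\top O_j)_{ij}$, which PERSIA replaces by the identity. The approximation ratio proved there requires $\|K_O-I\|_2<1$, which fails as soon as two clients share a left direction. That analysis concerns one rule, so it does not tell us whether the loss is caused by the rule or by the missing information. We therefore ask:

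*What is the best global subspace that can be chosen from the whitened messages alone, and how much would the server gain by seeing the left frames?*

We answer with REWA (RE-Whitened Aggregation). It rests on three ideas:

**(i)** The unknown metric ranges over a convex set. Duality then produces a second whitening, chosen jointly for all clients.

**(ii)** The optimal subspace is fractional. Sampling realizes it without loss, and averaging over an $r$-dimensional sphere rounds it to a fixed subspace with the smallest possible worst-case loss.

**(iii)** The least favorable frames can be realized exactly in a square layer and approximately in a narrow one.

**Contributions.**

- We show that PERSIA's ratio to the oracle's worst case is exactly $N$, and that normalizing the clients does not repair it (Proposition 3.3).
- We prove that, for every collection of messages on a square layer, REWA has the same worst-case expected error as the oracle (Proposition 3.2).
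- We find the exact ratio $\kappa_r$ of the best deterministic rule, and show that $\Theta(r/\varepsilon)$ rows are necessary and sufficient to bring it to $1+\varepsilon$ (Theorem 4.1).
- We determine the order of the loss on narrow layers, uniformly in the number of clients (Theorem 4.2).

## 2 Related Work

**Aggregation of LoRA updates.** FlexLoRA (Bai et al., 2024) truncates the dense average and is our oracle. FLoRA (Wang et al., 2024) stacks both factors, and GLoRA (Chen et al., 2026) builds a consensus of the left subspaces. Randomized SVD (Halko et al., 2011) gives relative-error guarantees from linear sketches of $\overline W$. All of these use information about the frames. The only guarantees we know for a subspace chosen from the whitened messages are those of Anonymous (2027).

**Robust PCA.** The convex hull of the rank-$r$ projectors is the standard relaxation for PCA against several covariances (Tantipongpipat et al., 2019; Wang et al., 2025). Sampling from it appears in Warmuth & Kuzmin (2008), and rounding with random signs in Varadarajan et al. (2007). We use both ideas, and the minimax step in Proposition 3.2 is standard. For $m$ scenarios, the rounding of Tantipongpipat et al. adds $O(\sqrt m)$ dimensions, and that of Varadarajan et al. loses a factor $O(\log m)$ in squared error. Our scenarios form a continuum, and sign choices alone give exponentially many.

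**Grothendieck inequalities.** For a fixed subspace, maximizing the error over frames is a positive semidefinite Grothendieck problem (Nesterov, 1998; Briët et al., 2010; Bandeira et al., 2016). Its semidefinite dual is a block form of Pietsch factorization (Tropp, 2009). Programs of the same kind describe Wasserstein barycenters of Gaussians and Fréchet means of orbits (Agueh & Carlier, 2011; Mixon et al., 2026). These works optimize a fixed quadratic form, whereas here the form is chosen by an opposing player. Our proofs borrow the spherical example from the Grothendieck literature, polar rounding from Bandeira et al. (2016), and the use of Borsuk–Ulam from the theory of widths (Pinkus, 1985).

## 3 Methodology

This section defines the benchmark, presents REWA, and compares it with PERSIA. Pseudocode is in Appendix A and proofs are in Appendix B.

### 3.1 Re-Whitened Aggregation

**Notation.** The layer has shape $d\times k$ with $d,k>r$, and $Z_i\in\mathbb R^{r\times k}$. Let $\tilde Z\in\mathbb R^{Nr\times k}$ be the vertical stack of the $Z_i$, and put $Y_i=Z_i/N$ and $Y=\tilde Z/N$. A choice of frames is a matrix $O=[O_1|\cdots|O_N]$ with $O_i\in\mathbb R^{d\times r}$ and $O_i^\top O_i=I_r$. Then $\overline W=OY$. Every choice of frames is consistent with the messages, even if the server receives $A_i$ and $B_i^\top B_i$ separately.

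For $C\succeq0$, Ky Fan's principle gives

$$\mathcal T(C):=\sum_{j>r}\lambda_j(C)=\min_{Q\in\mathcal Q}\langle C,Q\rangle,\qquad \mathcal Q:=\{0\preceq Q\preceq I_k:\ \operatorname{tr}Q=k-r\}. \tag{2}$$

The stacked residual of PERSIA is $\mathcal R=\mathcal T(\tilde Z^\top\tilde Z)$.

**Blind protocol.** A rule is *blind* if it chooses the shared right factor from the messages and, possibly, independent randomness. The left factor may be computed in any way. If $P$ projects onto the chosen row space, the best left factor yields $\overline WP$. We therefore measure

$$e(O,P):=\|OY(I-P)\|_F^2 .$$

The oracle sees $O$ and has error $\mathcal T(\overline W^\top\overline W)$.

No blind rule can be within a finite factor of the oracle for each $O$ separately. For example, take $r=1$, $\Delta W_1=oe_1^\top$ and $\Delta W_2=\pm oe_2^\top$. The oracle is exact for both signs, but no single line is. We instead compare worst cases, separately for each collection of messages.

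**Definition 3.1** (Price of a blind rule)**.** *Let*

$$\Omega_d(Z):=\max_O\ \mathcal T(Y^\top O^\top OY).$$

*The price of a blind rule on a class of inputs is the least $c$ such that $\mathbb E\,e(O,P)\le c\,\Omega_d(Z)$ for all messages $Z$ in the class and all frames $O$.*

A rank-$r$ rule has price at least $1$.

**Client-side.** Clients send the same messages as in PERSIA.

**Server-side.** The server solves the semidefinite program

$$v:=\min\Big\{\operatorname{tr}\Lambda:\ \ Q\in\mathcal Q,\ \ \Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_N),\ \ YQY^\top\preceq\Lambda\Big\}, \tag{3}$$

where the blocks $\Lambda_i$ are symmetric $r\times r$ matrices. Write an optimal solution as $Q^\star=V\operatorname{diag}(q)V^\top$. By Horn's theorem (Horn, 1954), every vector in $[0,1]^k$ with sum $k-r$ is the diagonal of a real orthogonal projector of rank $k-r$. Let $R$ be such a projector for $q$. The server draws a diagonal matrix $D$ of independent uniform signs and sets

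$$P=I-VDRDV^\top. \tag{4}$$

Thus $P$ has rank $r$ and $\mathbb E(I-P)=Q^\star$.

**Client update.** The server broadcasts an orthonormal basis $V_r$ of the range of $P$. Clients rebase to $B_iA_iV_r$. The average of these factors, multiplied by $V_r^\top$, is $\overline WP$. Communication is the same as for PERSIA.

**Interpretation.** If the optimal $\Lambda$ is invertible, one may take

$$Q^\star=\sum_j\min\{1,\sigma_j^{-2}\}\,w_jw_j^\top, \tag{5}$$

where $\sigma_j$ and $w_j$ are the singular values and a complete basis of right singular vectors of $\Lambda^{-1/2}Y$. So REWA whitens each message a second time, by $\Lambda_i^{-1/2}$, and applies a soft threshold to the resulting stack.

### 3.2 Optimality and invariance of REWA

**Proposition 3.2** (Hidden frames cost nothing on square layers)**.** *For all messages, all frames and all $t\ge1$, REWA satisfies*

$$\mathbb E\,e(O,P)\le v,\qquad \Pr\big[e(O,P)>tv\big]\le\sqrt t\,e^{(1-t)/2}.$$

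*Moreover, $\Omega_d(Z)\le v$, with equality whenever $d\ge\operatorname{rank}\tilde Z$. In particular, REWA has price $1$ when $d\ge\min\{k,Nr\}$.*

Two messages with the same Gram matrix $Z_i^\top Z_i=\Delta W_i^\top\Delta W_i$ differ by an orthogonal matrix on the left, which only conjugates $\Lambda_i$. Hence $v$ and the set of optimal $Q$ do not depend on the clients' factorizations.

**Proposition 3.3** (Price of PERSIA)**.** *We have $\mathcal R/N^2\le v\le\mathcal R/N$. On square layers:*

*(i) For every $r\ge1$ and $N\ge2$, PERSIA has price exactly $N$.*

*(ii) For $r\ge2$ and odd $N\ge3$, its price remains at least $N-1$ if each block is given a positive weight that depends only on that block's singular values.*

Part (ii) includes the normalization in Remark F.6 of Anonymous (2027). The guarantee $v$ is never worse than the bound $\mathcal R/N$ in Proposition E.2 of that paper, and the improvement can approach a factor $N$.

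**Scalability.** If $\operatorname{rank}\tilde Z\le r$, the server keeps the whole row space. Otherwise it solves (3) inside that row space, which a thin factorization provides in $O(k(Nr)^2)$ time. All matrices in the program then have order at most $Nr$. The cost is linear in the layer width and polynomial in $Nr$.

## 4 Analysis of deterministic rules and narrow layers

Proposition 3.2 uses randomization and a sufficiently large output width. We now remove each condition in turn. Proofs are in Appendix C.

For $\xi$ uniform on the unit sphere of $\mathbb R^\ell$, define

$$\gamma_\ell:=\ell\,(\mathbb E|\xi_1|)^2=\frac{\ell}{\pi}\left(\frac{\Gamma(\ell/2)}{\Gamma((\ell+1)/2)}\right)^2\in\Big[\frac2\pi,1\Big],\qquad \kappa_r:=1+r\gamma_{r+1}.$$

**Theorem 4.1** (Exact price of a fixed subspace)**.** *Consider square layers of all sizes, with any number of clients.*

*(i)* Rank $r$. *For every collection of messages there is a rank-$r$ projector $P$ with $e(O,P)\le\kappa_r\,\Omega_d(Z)$ for all frames $O$ simultaneously. No smaller constant has this property.*

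*(ii)* Spare rows. *Suppose the rule may use rank $s\ge r$, while the oracle keeps rank $r$. The best deterministic price lies between*

$$1+\gamma_{s+1}\frac{r}{s+1-r}\qquad\text{and}\qquad 1+\frac{r}{s+1-r}.$$

**Theorem 4.2** (Grothendieck inequality for tails)**.** *For all $N$, all $d,k>r$ and all messages,*

$$\Big(1-\frac{11(2r+1)}{d-r}\Big)\,v\ \le\ \Omega_d(Z)\ \le\ v. \tag{6}$$

*Conversely, when $d$ is fixed and $N,k$ are arbitrary, every randomized blind rank-$r$ rule has price at least $d/(d-r)$. For $d\ge67r$, the best price is therefore $1+\Theta(r/d)$, and REWA attains this order.*

**Discussion.** Keeping the $r$ directions that $Q^\star$ discards least gives price at most $r+1$. Theorem 4.1(i) improves this bound by choosing a hyperplane inside an $(r+1)$-dimensional eigenspace. Its lower bound uses only rank-one updates whose frames differ by signs.

Theorem 4.2 does not follow from rounding a single quadratic form, because $\mathcal T$ is concave and the oracle adapts to the rounding noise. The proof preserves the leading rows of a least favorable average exactly and rounds only the remaining rows, whose singular values are small.

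## 5 Results and Discussion

Table 1 collects the guarantees.

Table 1: Prices of blind rules.

| Rule | Layer | Price |
|---|---|---|
| PERSIA | square | $N$ |
| Best deterministic, rank $r$ | square | $\kappa_r$ |
| Best deterministic, rank $s$ | square | $1+\Theta\big(r/(s+1-r)\big)$ |
| REWA | square | $1$ |
| REWA | $d\ge67r$, any $k$ | $1+\Theta(r/d)$ |

**The deterministic loss is bounded in terms of the rank alone.** For example, $\kappa_1=1+8/\pi^2$, $\kappa_2=5/2$, $\kappa_4=61/16$ and $\kappa_8\approx6.38$.

**Commuting Gram matrices give a closed form.** Suppose $d=k$ and the matrices $S_i=Z_i^\top Z_i$ are diagonal in a common orthonormal basis $(e_j)$. The triangle inequality gives $\|\overline We_j\|\le\frac1N\sum_i(S_i)_{jj}^{1/2}$. The updates $\Delta W_i=S_i^{1/2}$ attain all these bounds, and their average has orthogonal columns. Keeping the top $r$ coordinates of $\sum_iS_i^{1/2}$ therefore has worst-case error exactly $\Omega_d(Z)$. PERSIA ranks the coordinates by $\sum_iS_i$ instead.

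**Limitations.** The results concern one aggregation step and compare worst cases over frames. On a particular set of frames, the oracle or PERSIA can be more accurate than REWA. PERSIA also remains optimal for the personalized error, and its SVD is cheaper than (3). We report no experiments and make no claim about downstream accuracy.

## 6 Conclusion

On square layers, whitened messages suffice to match the worst-case error of dense aggregation, provided the server whitens them jointly and randomizes its truncation. Requiring a fixed subspace costs exactly $\kappa_r$, and a narrow output costs $1+\Theta(r/d)$. The exact deterministic price with spare rows and the leading constant for narrow layers remain open.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM Journal on Mathematical Analysis*, 2011.

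Anonymous. Consistent subspace aggregation for personalized federated LoRA. Under review at *ICLR*, 2027.

J. Bai, D. Chen, B. Qian, L. Yao, and Y. Li. Federated fine-tuning of large language models under heterogeneous tasks and client resources. In *NeurIPS*, 2024.

A. S. Bandeira, C. Kennedy, and A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Mathematical Programming*, 2016.

J. Briët, F. M. de Oliveira Filho, and F. Vallentin. The positive semidefinite Grothendieck problem with rank constraint. In *ICALP*, 2010.

J. Chen, C. Liu, and J. Zhu. Beyond factor aggregation: Gauge-aware low-rank server representations for federated LoRA. arXiv:2605.06733, 2026.

P. Guo, S. Zeng, Y. Wang, H. Fan, F. Wang, and L. Qu. Selective aggregation for low-rank adaptation in federated learning. In *ICLR*, 2025.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 2011.

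A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics*, 1954.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

D. G. Mixon, T. Needham, and N. Willey. Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191, 2026.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.

A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. In *NeurIPS*, 2019.

J. A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. In *SODA*, 2009.

K. Varadarajan, S. Venkatesh, Y. Ye, and J. Zhang. Approximating the radii of point sets. *SIAM Journal on Computing*, 2007.

Z. Wang, Z. Shen, Y. He, G. Sun, H. Wang, L. Lyu, and A. Li. FLoRA: Federated fine-tuning large language models with heterogeneous low-rank adaptations. In *NeurIPS*, 2024.

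Z. Wang, M. Liu, J. Lei, F. Bach, and Z. Guo. StablePCA: Distributionally robust learning of shared representations from multi-source data. arXiv:2505.00940, 2025.

M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

## ORGANIZATION OF THE APPENDIX

- **Appendix A** states the algorithm.
- **Appendix B** proves the claims of Section 3.
- **Appendix C** proves Theorems 4.1 and 4.2.

**Conventions.** The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Vector norms are Euclidean.

## A ALGORITHM

**Algorithm 1** REWA, one aggregation

1. **Client side:** send $Z_i=(B_i^\top B_i)^{1/2}A_i$.
2. **Server side:** solve (3), draw $P$ by (4), and broadcast an orthonormal basis $V_r$ of its range.
3. **Client side:** compute $B_i'=B_iA_iV_r$.
4. **Output:** the global factors $\big(\frac1N\sum_iB_i',\ V_r^\top\big)$.

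To obtain one subspace that works for all frames, replace (4) by the construction in Appendix C.1.

## B PROOFS OF PROPOSITIONS

### B.1 Auxiliary lemma

Let $\mathcal K$ be the set of positive semidefinite $Nr\times Nr$ matrices whose diagonal $r\times r$ blocks equal $I_r$. For $Q\succeq0$, define

$$\varphi(Q):=\max_{K\in\mathcal K}\langle K,YQY^\top\rangle .$$

This function is monotone in the semidefinite order, positively homogeneous and subadditive. Since $O^\top O\in\mathcal K$, we have $e(O,P)\le\varphi(I-P)$.

**Lemma B.1.** *Let $Q\succeq0$.*

*(a) $\varphi(Q)=\min\{\operatorname{tr}\Lambda:\Lambda\text{ block diagonal},\ \Lambda\succeq YQY^\top\}$, and*

$$v=\min_{Q\in\mathcal Q}\varphi(Q)=\max_{K\in\mathcal K}\mathcal T(Y^\top KY). \tag{7}$$

*(b) If $K\succeq0$ and $K_{ii}\preceq I_r$ for all $i$, then $\langle K,YQY^\top\rangle\le\varphi(Q)$.*

*(c) $\varphi(yy^\top)\le(\sum_i\|Y_iy\|)^2$ for every vector $y$, and $\varphi(Q)\le N\operatorname{tr}(YQY^\top)$.*

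*(d) $\sum_i\|Y_iQ\|_*\le\sqrt{\varphi(Q)\operatorname{tr}Q}$.*

*Proof.* **(a)** The two programs are dual. Both are strictly feasible, using $K=I$ and a large multiple of $I$ for $\Lambda$. Their optima are therefore attained and equal. Equation (7) follows from (2) and the minimax theorem for a bilinear function on compact convex sets.

**(b)** Add the positive semidefinite block-diagonal matrix with blocks $I_r-K_{ii}$.

**(c)** Factor $K=O^\top O$, allowing $O$ any number of rows. Each block $O_i$ is an isometry, so $\|\sum_iO_ix_i\|\le\sum_i\|x_i\|$. This gives the first bound. It also gives $K\preceq NI$, and hence the second.

**(d)** Choose contractions $T_i\in\mathbb R^{k\times r}$ with $\operatorname{tr}(T_iY_iQ)=\|Y_iQ\|_*$, and let $T=[T_1|\cdots|T_N]$. Then

$$\sum_i\|Y_iQ\|_*=\operatorname{tr}(TYQ)\le\|TYQ^{1/2}\|_F\,\|Q^{1/2}\|_F.$$

Apply (b) to $T^\top T$. □

### B.2 Proof of Proposition 3.2

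*Proof.* **Step 1: error of REWA.** Fix $O$, and let $\epsilon$ be the diagonal of $D$. By (4),

$$e(O,P)=\epsilon^\top H\epsilon,\qquad H=(V^\top\overline W^\top\overline WV)\circ R,$$

where $\circ$ is the entrywise product. The Schur product theorem gives $H\succeq0$. Also

$$\mathbb E\,e(O,P)=\operatorname{tr}H=\langle\overline W^\top\overline W,Q^\star\rangle\le\varphi(Q^\star)=v.$$

The tail bound is trivial if $v=0$. Otherwise let $g$ be a standard Gaussian vector and let $0\le2\lambda v<1$. Using $\cosh x\le e^{x^2/2}$,

$$\mathbb E\,e^{\lambda\epsilon^\top H\epsilon}=\mathbb E\,e^{\sqrt{2\lambda}\,g^\top H^{1/2}\epsilon}\le\mathbb E\,e^{\lambda g^\top Hg}=\det(I-2\lambda H)^{-1/2}\le(1-2\lambda v)^{-1/2}.$$

Markov's inequality with $2\lambda v=1-1/t$ gives the tail bound.

**Step 2: least favorable frames fit in the layer.** Equation (7) gives $\Omega_d(Z)\le v$. Let $\rho=\max\{r,\operatorname{rank}\tilde Z\}$ and assume $d\ge\rho$. It suffices to find a maximizer $K$ in (7) of rank at most $\rho$, since it factors as $O^\top O$ with $O\in\mathbb R^{d\times Nr}$.

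Fix a $\rho$-dimensional subspace containing the rows of $Y$. Choose $Y_\delta\to Y$ as $\delta\downarrow0$, with rows in this subspace and with every block of rank $r$. Let $(K_\delta,Q_\delta)$ be a saddle point on $\mathcal K\times\mathcal Q$ of

$$\langle K,\ Y_\delta(Q+\delta I)Y_\delta^\top\rangle.$$

The matrix $H_\delta=Y_\delta(Q_\delta+\delta I)Y_\delta^\top$ has rank at most $\rho$ and positive definite diagonal blocks. An optimal block-diagonal dual matrix $\Lambda\succeq H_\delta$ is therefore invertible. Complementary slackness gives $(\Lambda-H_\delta)K_\delta=0$. Hence $K_\delta=\Lambda^{-1}H_\delta K_\delta$ has rank at most $\rho$.

The payoffs converge uniformly as $\delta\downarrow0$. Any limit point of $K_\delta$ is thus a maximizer in (7), and it has rank at most $\rho$. □

**Justification of (5).** Let $M=Y^\top\Lambda^{-1}Y$. The constraint $YQY^\top\preceq\Lambda$ is equivalent to $M^{1/2}QM^{1/2}\preceq I$. Every feasible $Q$ therefore has $w_j^\top Qw_j\le\min\{1,\sigma_j^{-2}\}$. The matrix in (5) satisfies the semidefinite constraints and attains these bounds, so its trace is at least $k-r$. If its trace were larger, scaling it and $\Lambda$ down by the same factor would improve (3). □

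### B.3 Proof of Proposition 3.3

*Proof.* Taking $K=I$ in (7) gives $v\ge\mathcal R/N^2$. For PERSIA's projector $P_Z$, Lemma B.1(c) gives

$$v\le\varphi(I-P_Z)\le\mathcal R/N\le Nv.$$

On square layers $v=\Omega_d(Z)$, so the price is at most $N$. In both examples below, $d=k=r+1$ and $\varepsilon>0$ is small.

**(i)** In a coordinate plane, set

$$z_1=e_1,\qquad z_i=\frac{e_2}{\sqrt{N-1}}\ \ (i\ge2),\qquad u=\frac{e_1+\sqrt{N-1}\,e_2}{\sqrt N},\qquad T=I-\varepsilon uu^\top.$$

Then $\sum_iz_iz_i^\top$ is the identity on the plane, and $z_i^\top u=1/\sqrt N$ for every $i$. Let the rows of $Z_i$ be $(Tz_i)^\top$ and the $r-1$ coordinate vectors outside the plane.

The unique smallest eigenvalue of $\tilde Z^\top\tilde Z$ is $(1-\varepsilon)^2$, with eigenvector $u$. PERSIA therefore discards $u$. When all frames are equal, its error is $(1-\varepsilon)^2/N$.

Keeping $Te_2$ and the $r-1$ common directions leaves a residual only for client 1. That residual has norm at most $1$, so $v\le1/N^2$. The ratio tends to $N$ as $\varepsilon\to0$.

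**(ii)** Let $\delta^2=(1-\varepsilon)/(N-1)$. Give every client the $r-2$ rows $e_4^\top,\dots,e_{r+1}^\top$, one zero row, and one further unit row. For client 1 this row is $e_3^\top$. For the others it is $(\sqrt{1-\delta^2}\,e_1\pm\delta e_2)^\top$, with each sign used equally often.

All blocks have the same singular values, so their weights agree. The matrix $\tilde Z^\top\tilde Z$ is diagonal, with entries $N-2+\varepsilon,\ 1-\varepsilon,\ 1,\ N,\dots,N$. PERSIA discards $e_2$. Frames $O_i=\pm O_1$ with the matching signs give error $(N-1)(1-\varepsilon)/N^2$. Discarding $e_3$ instead shows that $v\le1/N^2$. □

## C PROOFS OF THEOREMS

### C.1 Proof of Theorem 4.1: upper bounds

*Proof.* Let $Q=Q^\star$ have eigenvalues $q_1\le\dots\le q_k$, so that $\sum_j(1-q_j)=r$ and $\varphi(Q)=v$. By Proposition 3.2, it suffices to bound $\varphi(I-P)$ by the stated multiple of $v$.

For part (ii), assume $s<k$, since otherwise the error is zero. We have $(s+1)(1-q_{s+1})\le r$. The projector $P$ onto the first $s$ eigenvectors therefore satisfies $I-P\preceq\frac{s+1}{s+1-r}Q$. This proves the upper bound in (ii).

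For part (i), write $\ell=r+1$, $\gamma=\gamma_\ell$ and $\kappa=\kappa_r=1-\gamma+\gamma\ell$. If $q_\ell\ge1/\kappa$, the first $r$ eigenvectors give $I-P\preceq\kappa Q$, and we are done. Assume from now on that $q_\ell<1/\kappa$.

**Step 1: reduction to $r+1$ dimensions.** Let $E$ be the span of the first $\ell$ eigenvectors, let $\Pi$ project onto $E$, and put $t=\sum_{j\le\ell}q_j$. Then $\sum_{j>\ell}(1-q_j)=t-1$. Hence $t\ge1$, and $q_j\ge2-t$ for $j>\ell$. Since $2\gamma\ge1$,

$$\kappa t<\ell\le2\kappa-1.$$

Consequently $c:=1/(2-t)$ lies in $[1,\kappa)$. The matrix $H:=c\,\Pi Q\Pi$ satisfies

$$\|H\|_2<1,\qquad \tau:=\operatorname{tr}H=ct,\qquad H+(I-\Pi)\preceq cQ. \tag{8}$$

**Step 2: a family of hyperplanes in $E$.** For a unit vector $\xi\in E$ with $x:=\|H\xi\|>0$, define

$$u=H\xi/x,\qquad P_\xi=\Pi-uu^\top.$$

This projector has rank $r$. Cauchy–Schwarz gives $H\xi\xi^\top H\preceq(\xi^\top H\xi)H\preceq xH$, so $x\,uu^\top\preceq H$. By (8),

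$$I-P_\xi\preceq cQ+(1-x)uu^\top .$$

Subadditivity and Lemma B.1(c) now yield

$$\varphi(I-P_\xi)\le cv+\Big(\frac{h(\xi)}{\psi(x)}\Big)^2,\qquad h(\xi):=\sum_i\|Y_iH\xi\|,\qquad\psi(x):=\frac{x}{\sqrt{1-x}}. \tag{9}$$

**Step 3: averaging.** Let $\xi$ be uniform on the unit sphere of $E$. Since $H\ne0$, we have $x>0$ almost surely. The rows of $Y_iH$ lie in $E$. Its singular value decomposition and the triangle inequality therefore give $\mathbb E\|Y_iH\xi\|\le\sqrt{\gamma/\ell}\,\|Y_iH\|_*$. By Lemma B.1(d) and $H\preceq cQ$,

$$\mathbb E\,h(\xi)\le\sqrt{\gamma\tau cv/\ell}.$$

The function $\psi$ is convex and increasing on $[0,1)$, and $\mathbb Ex\ge\mathbb E\,\xi^\top H\xi=\tau/\ell$. Hence $\mathbb E\psi(x)\ge\psi(\tau/\ell)$. Some $\xi$ with $x>0$ satisfies $h(\xi)/\psi(x)\le\mathbb Eh/\mathbb E\psi$. For this $\xi$,

$$\Big(\frac{h(\xi)}{\psi(x)}\Big)^2\le\frac{\gamma\tau cv}{\ell}\cdot\frac{1-\tau/\ell}{(\tau/\ell)^2}=\gamma v\Big(\frac{\ell}{t}-c\Big).$$

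**Step 4: the constant.** Substituting in (9),

$$\varphi(I-P_\xi)\le\Big(\frac{1-\gamma}{2-t}+\frac{\gamma\ell}{t}\Big)v=\Big(\kappa+\frac{(t-1)(\kappa t-2\gamma\ell)}{t(2-t)}\Big)v.$$

The last fraction is nonpositive, because $1\le t<2$ and $\kappa t<\ell\le2\gamma\ell$. □

### C.2 Proof of Theorem 4.1: lower bounds

*Proof.* Fix $s\ge r$, and put $\ell=s+1$ and $a=r/(\ell-r)$. We prove the lower bound $1+a\gamma_\ell$, which equals $\kappa_r$ when $s=r$.

**Step 1: the messages.** Choose points $x_1,x_2,\dots$ on the unit sphere of $\mathbb R^\ell$ whose empirical measures converge weakly to the uniform measure. For large $N$, the subspace

$$\{(x_i^\top u)_{i\le N}:u\in\mathbb R^\ell\}\subset\mathbb R^N$$

has dimension $\ell$. Let $\Pi$ project onto it, and set $M=(I+a\Pi)^{1/2}$. Take $d=k=N$. Let the first row of $Y_i$ be the $i$th row of $M/\sqrt N$, and let its other rows be zero.

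The matrix $Q=I-(r/\ell)\Pi$ belongs to $\mathcal Q$. Since $(1+a)(1-r/\ell)=1$, we have $MQM=I$. Therefore

$$\Omega_d(Z)\le v\le\varphi(Q)=1.$$

**Step 2: every subspace misses a large average.** Fix a rank-$s$ projector $P$. Frames $O_i=f_iO_0$, with a fixed frame $O_0$ and $f\in\{-1,1\}^N$, give error $\|(I-P)Mf\|^2/N$. This expression is convex in $f$, so its maximum over signs equals its maximum over $[-1,1]^N$.

For $\delta>0$, let $\chi(y)=\max\{-1,\min\{1,y/\delta\}\}$ and $f(u)=(\chi(x_i^\top u))_{i\le N}$. The map $u\mapsto PMf(u)$ is continuous and odd, from the $s$-dimensional sphere into an $s$-dimensional space. By the Borsuk–Ulam theorem, it vanishes at some $u$. For that $u$,

$$\max_Oe(O,P)\ \ge\ \frac{\|f(u)\|^2+a\|\Pi f(u)\|^2}{N}\ \ge\ \frac1N\sum_i\chi(x_i^\top u)^2+a\,\frac{\big(\frac1N\sum_i\chi(x_i^\top u)\,x_i^\top u\big)^2}{\frac1N\sum_i(x_i^\top u)^2}.$$

The second inequality holds because $(x_i^\top u)_i$ lies in the range of $\Pi$.

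**Step 3: limits.** For fixed $\delta$, the three empirical means are Lipschitz in $u$, uniformly in $N$. They therefore converge uniformly in $u$, and their limits do not depend on $u$. Letting $N\to\infty$ and then $\delta\to0$, the right side tends to

$$1+a\,\frac{(\mathbb E|\xi_1|)^2}{\mathbb E\,\xi_1^2}=1+a\gamma_\ell,$$

uniformly over $P$. □

### C.3 Proof of Theorem 4.2

We use two facts about Gaussian matrices. The first is the calculation behind polar rounding (Bandeira et al., 2016).

**Lemma C.1.** *Let $G\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,1/p)$ entries, where $p,n\ge r$. Write $\operatorname{pol}(F)=F(F^\top F)^{-1/2}$.*

*(a) There is $\alpha\in[0,1]$, depending only on $p$ and $r$, with $1-\alpha^2\le(r+1)/p$ and the following property. For every $U\in\mathbb R^{n\times r}$ with orthonormal columns, the matrix $E_U=\operatorname{pol}(GU)-\alpha GU$ is entrywise uncorrelated with $G$, and $\mathbb E\,E_U^\top E_U=(1-\alpha^2)I_r$.*

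*(b) For every fixed $X$, $\ \mathbb E\|GX\|_2^2\le\big((\|X\|_F+\sqrt p\,\|X\|_2)^2+\|X\|_2^2\big)/p$.*

*Proof.* **(a)** Put $F=GU$ and $\alpha=\mathbb E\|F\|_*/r$. Invariance under signed permutations of rows and columns gives

$$\mathbb E[\operatorname{pol}(F)_{ab}F_{a'b'}]=\frac{\alpha}{p}\,\delta_{aa'}\delta_{bb'},\qquad \mathbb E(F^\top F)^{1/2}=\alpha I_r.$$

So $E_U$ is uncorrelated with $F$ and has the stated second moment. It is independent of the centered matrix $G(I-UU^\top)$, and hence uncorrelated with all of $G$.

Finally, $\sqrt y\ge(3y-y^2)/2$ for $y\ge0$, while $\mathbb E\operatorname{tr}(F^\top F)=r$ and $\mathbb E\operatorname{tr}\big((F^\top F)^2\big)=r(1+(r+1)/p)$. Thus $\alpha\ge1-(r+1)/(2p)$, and $1-\alpha^2\le2(1-\alpha)\le(r+1)/p$.

**(b)** The Chevet–Gordon inequality (Halko et al., 2011, Proposition 10.1) gives $\mathbb E\|\sqrt p\,GX\|_2\le\|X\|_F+\sqrt p\|X\|_2$. The Gaussian Poincaré inequality bounds the variance of $\|\sqrt p\,GX\|_2$ by $\|X\|_2^2$. □

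*Proof of Theorem 4.2.* The upper bound in (6) is part of Proposition 3.2. For the lower bound, we may assume $d-r>11(2r+1)$. Set

$$p=\Big\lfloor\frac{d-r+1}{2}\Big\rfloor,\qquad m=d-p.$$

Then $p\ge(d-r)/2\ge r$ and $m+1-r\ge p$.

**Step 1: split a least favorable average.** Let $K$ and $Q$ be optimal in (7). Factor $K=\widehat O^\top\widehat O$, where $\widehat O$ has at least $m+r$ rows. After a rotation on the left, $\widehat OY$ has orthogonal rows with squared norms $c_1\ge c_2\ge\cdots$. These satisfy $\sum_{j>r}c_j=v$, and hence $c_{m+1}\le v/p$.

Separate the first $m$ rows of each frame, and take a polar decomposition of the rest:

$$\widehat O_i=\begin{bmatrix}T_i\\U_iD_i\end{bmatrix},\qquad D_i=(I-T_i^\top T_i)^{1/2},\qquad U_i^\top U_i=I_r.$$

Let $W_{\rm bot}=\sum_iU_iD_iY_i$ and $X=W_{\rm bot}Q^{1/2}$. Since $\|W_{\rm bot}\|_2^2=c_{m+1}$ and $\operatorname{tr}(I-Q)=r$,

$$\sum_{j>m}c_j-\frac{rv}{p}\le\|X\|_F^2\le v,\qquad\|X\|_2^2\le\frac vp. \tag{10}$$

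**Step 2: round the lower rows.** Draw $G$ as in Lemma C.1, and define

$$O_i=\begin{bmatrix}T_i\\\operatorname{pol}(GU_i)D_i\end{bmatrix}\in\mathbb R^{d\times r}.$$

These are valid frames. The first $m$ rows of $\overline W=OY$ equal those of $\widehat OY$. Let $W'$ consist of its remaining rows, and put

$$X'=W'Q^{1/2}=\alpha GX+\Xi,\qquad \Xi=\sum_iE_{U_i}D_iY_iQ^{1/2}.$$

By (2), $\mathcal T$ is superadditive. Multiplying by $Q^{1/2}$ cannot increase any singular value. Therefore

$$\mathcal T(\overline W^\top\overline W)\ \ge\sum_{r<j\le m}c_j+\|X'\|_F^2-\|X'\|_{(r)}^2, \tag{11}$$

where $\|\cdot\|_{(r)}$ is the matrix norm given by the Euclidean length of the $r$ largest singular values.

**Step 3: total energy.** The block matrix $\big(\mathbb E[D_iE_{U_i}^\top E_{U_j}D_j]\big)_{ij}$ is positive semidefinite, and its diagonal blocks are at most $(1-\alpha^2)I_r$. Lemma B.1(b) gives

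$$\mathbb E\|\Xi\|_F^2\le(1-\alpha^2)\varphi(Q)\le\frac{(r+1)v}{p}.$$

Since $\Xi$ is uncorrelated with $GX$, (10) implies

$$\mathbb E\|X'\|_F^2\ge\alpha^2\|X\|_F^2\ge\sum_{j>m}c_j-\frac{(2r+1)v}{p}.$$

**Step 4: energy in the top $r$ directions.** Lemma C.1(b) and (10) give $r\,\mathbb E\|GX\|_2^2\le(4r+1)v/p$. Also $\|X'\|_{(r)}\le\sqrt r\,\|GX\|_2+\|\Xi\|_F$. Using $(y+z)^2\le\frac32y^2+3z^2$,

$$\mathbb E\|X'\|_{(r)}^2\le\Big(\tfrac32(4r+1)+3(r+1)\Big)\frac vp=\frac{9(2r+1)v}{2p}.$$

Taking expectations in (11),

$$\Omega_d(Z)\ge\mathbb E\,\mathcal T(\overline W^\top\overline W)\ge v-\frac{11(2r+1)v}{2p}\ge\Big(1-\frac{11(2r+1)}{d-r}\Big)v.$$

**Step 5: the converse.** Take $k=Nr$ and $Y=I_k$. For every choice of frames, $\overline W=O$ has squared Frobenius norm $Nr$ and rank at most $d$. Hence $\Omega_d(Z)\le(1-r/d)Nr$.

Now let $O_i=\epsilon_iO_0$ with independent uniform signs, so that $\mathbb E\,O^\top O=I$. Every rank-$r$ projector chosen independently of the signs has mean error $Nr-r$. For any blind rule, some choice of signs therefore gives expected error at least $Nr-r$. Its price is at least $(1-1/N)\,d/(d-r)$, and letting $N\to\infty$ completes the proof. □
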